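# Beyond all-to-all: Sparse topologies can learn exponentially faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all workers sample from one dataset, sparse averaging is treated as a cheap approximation of all-to-all averaging, and convergence theory measures how much is lost. We show that on a standard non-convex problem there is instead a large gain. We study decentralized SGD (D-SGD) on tensor PCA of odd order $k$ in dimension $d$, with $\tilde O(d^{k/2})$ samples. This is the conjectured limit for efficient algorithms, far below the $d^{k-1}$ samples associated with gradient descent. First, on large expanders and hypercubes, D-SGD solves the problem with a constant learning rate. We find its exact learning time and a sharp critical learning rate, both determined by the 'effective number of neighbors'. Second, with a learning rate schedule, a graph of constant degree needs $O(\log d\log\log d)$ steps, whereas every first-order method with all-to-all averaging needs $\tilde\Omega(d^{k/2-1})$ steps at any batch size. The gain comes from the workers' disagreement, which smooths the training loss.

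## 1 Introduction

Data-parallel training spreads the computation of stochastic gradients over many workers. With *all-to-all* averaging, the workers hold one common model. With *decentralized* averaging, each worker holds its own model and mixes it with those of a few neighbors. If all workers read the same data, the usual reason to choose a sparse graph is to save communication.

Vogels, Hendrikx and Jaggi [1] explained what such a graph achieves on convex problems. Their workers behave like a smaller fully-connected group, whose size $n_W(\gamma)$ they call the *effective number of neighbors*. They also found that good learning rates leave the workers out of global consensus. They left open what happens for non-convex losses.

Two questions follow. Does the effective number of neighbors govern learning in a non-convex problem? And is the lack of consensus only tolerable, or can it help? Since $n_W(\gamma)$ is largest for the complete graph, the convex theory suggests that this graph is the ideal.

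We answer both questions for tensor PCA, where a weak signal is hidden in a rough training loss. A larger batch cannot remove this roughness, because it belongs to the dataset. A sparse graph can remove it, because its workers evaluate the same data at very different models.

We prove that D-SGD on a well-mixing sparse graph reaches the conjectured computational threshold of the problem, and that $n_W$ determines its learning time exactly. For order three, learning takes place on the time scale $1/\eta$ if and only if

$$\eta<24\,n_W\big((1-\eta)^2\big)/d^2 .$$

We then show that a sparse graph can need exponentially fewer steps than the complete graph, whichever first-order optimizer the latter uses.

## 2 Related work

**Decentralized SGD.** Standard analyses [2, 3] bound the consensus error and treat it as a cost. Takezawa et al. [4] refine this cost using all eigenvalues of the gossip matrix, through a spectral average closely related to $n_W$. The non-convex guarantees in this line concern stationary points of the training loss, which in our problem need not be correlated with the signal.

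**Benefits of disagreement.** Experiments suggest that some disagreement improves generalization [5, 6], and Zhang et al. [7] attribute benefits of decentralization to smoothing. Zhu et al. [8] relate D-SGD to sharpness-aware minimization by expanding in the consensus distance. In our regime, that distance is much larger than the norm of the average model, so we need a different argument.

**Tensor PCA.** The model is due to Montanari and Richard [9]. Spectral and sum-of-squares methods need about $d^{k/2}$ samples [10], and low-degree bounds suggest that this is optimal [11]. Gradient flow and Langevin dynamics succeed with $d^{k-1+o(1)}$ samples, an exponent conjectured in [12] to be sharp for them.

It is known that *explicit* smoothing closes this gap [13, 14, 15]. Closest to us, Biroli et al. [14] average gradients over replicas that they resample around a center at each step. Recent work uses Langevin dynamics with averaging [16] or with annealing and averaging [17], and overparameterization [18]. We take from [13, 14] the idea that smoothing helps, and the schedule of Theorem 2 emulates their two-stage method. Our contribution is to prove that gossip and sampling noise produce this smoothing by themselves, over many passes on a fixed dataset, and to identify the role of the graph.

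**Query complexity.** Lower bounds for adaptive queries are known for matrices [19] and for order-three tensors [20]. For $k=3$, the bound in [20] is stronger than our Proposition 3. We include a short proof for all $k$ to keep the comparison self-contained.

## 3 A toy problem: D-SGD on spiked tensors

Fix an odd $k\ge3$ and draw $v$ uniformly from the unit sphere of $\mathbb R^d$. The dataset is

$$Y_a=v^{\otimes k}+G_a,\qquad a=1,\dots,N,$$

where the $G_a$ have independent standard normal entries. With $\hat x=x/\|x\|$, we fit a rank-one tensor by least squares:

$$f_a(x)=\tfrac12\big\|\,\|x\|\,\hat x^{\otimes k}-k^{-1/2}Y_a\big\|_F^2-\varepsilon_a\|x\| .$$

For $k=3$, we take $\varepsilon_a=0$. For $k\geq5$, we take $\varepsilon_a=\sqrt{1-1/k}\,(g_a-\bar g)$, where the $g_a$ are independent standard normal numbers with average $\bar g$. These offsets sum to zero, so they leave the training loss unchanged. They make the sampling noise exactly isotropic, which our proof needs for $k\ge5$.

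The $n$ workers run D-SGD [2] with gossip matrix $W$:

$$x_i^{0}=0,\qquad x_i^{t+1}=\sum_j w_{ij}\big(x_j^t-\eta_t\nabla f_{a(j,t)}(x_j^t)\big).$$

The indices $a(j,t)$ are independent and uniform. At the origin, we use the limit of the gradient along the first basis vector, that is, $\hat 0=\mathbf e_1$.

Write $m=\langle\hat x,v\rangle$ and $\bar G=\frac1N\sum_aG_a$. The gradient splits as

$$\nabla f_a(x)=x-h(x)-\Psi(x)-\zeta_a(x),$$

$$h(x)=\frac{m^{k-1}}{\sqrt k}\big(kv-(k-1)m\hat x\big),\qquad \Psi(x)=\nabla\frac{\langle \bar G,x^{\otimes k}\rangle}{\sqrt k\,\|x\|^{k-1}}. \tag{1}$$

Here $h$ is the *signal*, $\Psi$ is the *roughness*, and $\zeta_a$ is the centered *sampling noise*. For $N\approx d^{k/2}$, the roughness has norm about $d^{-(k-2)/4}$. At a random point, the signal has norm only about $d^{-(k-1)/2}$.

**Definition** ([1]). If $W$ has eigenvalues $\lambda_1,\dots,\lambda_n$, its effective number of neighbors is given by

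$$\frac1{n_W(\gamma)}=\frac1n\sum_{l=1}^n\frac{(1-\gamma)\lambda_l^2}{1-\gamma\lambda_l^2}.$$

The following heuristic predicts our main result. Suppose the workers form a Gaussian cloud around their mean, with standard deviation $\eta\sigma$ in each coordinate. The random walk model of [1] gives $\sigma^2\approx1/(2\eta n_W)$. Suppose also that $\Psi$ averages out over the cloud. If the mean has component $\eta\sigma\theta$ along $v$, then in the time $\tau=\eta t$,

$$\dot\theta=\sqrt{2k/\Lambda}\;P(\theta)-\theta,\qquad \theta(0)=0, \tag{2}$$

where

$$P(\theta)=\mathbb E_{g\sim\mathcal N(0,1)}(\theta+g)^{k-1},\qquad \Lambda=\frac{\eta\, d^{k-1}}{n_W((1-\eta)^2)}. \tag{3}$$

Let $\tau_\star$ be the blow-up time of (2). It is finite exactly when

$$\Lambda<\Lambda_k:=2k\min_{\theta>0}\big(P(\theta)/\theta\big)^2,$$

and it then equals $\int_0^\infty(\sqrt{2k/\Lambda}\,P(\theta)-\theta)^{-1}d\theta$. For $k=3$, we have $P(\theta)=1+\theta^2$ and $\Lambda_3=24$.

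## 4 Theoretical analysis

All limits are taken as $d\to\infty$. Let $\lambda=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2$ and $D=n_W(0)$. For uniform weights, $D$ is the number of models each worker averages. Put

$$\kappa=\frac{1+\lambda\sqrt D}{1-\lambda},\qquad L=\kappa\log n .$$

**Assumption A.**

1. $W$ is symmetric and doubly stochastic, $\lambda<1$, and each $W^{2t}$ has a constant diagonal.
2. $n\ge d^{k+1}$, $D\le d^{(k-1)/2}$ and $L=d^{o(1)}$.
3. $(Ld)^{k/2}\le N\le d^k$.

For vertex-transitive expanders of bounded degree and for hypercubes, both of polynomial size, $L$ is polylogarithmic (Appendix B). Thus $\tilde O(d^{k/2})$ samples suffice.

**Theorem 1 (Constant learning rate).** Let Assumption A hold and fix $\Lambda,\tau>0$. Run D-SGD with the learning rate $\eta\in(0,1)$ determined by (3), for $T=\lfloor\tau/\eta\rfloor$ steps. Then, in probability,

$$\frac1n\sum_i|\langle\hat x_i^T,v\rangle|\to0\quad\text{if }\tau<\tau_\star,\qquad\qquad \frac1n\sum_i\langle\hat x_i^T,v\rangle\to1\quad\text{if }\tau>\tau_\star .$$

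The topology enters the limit only through $n_W$. The result concerns the workers' last iterates, with no annealing, restart or iterate averaging.

A schedule makes learning much faster. Steps with learning rate zero only communicate, and we count them as full steps.

**Theorem 2 (Scheduled learning rate).** Under Assumption A, there is a schedule $(\eta_t)$, depending only on $k,d,L$, such that $\min_i\langle\hat x_i^T,v\rangle\to1$ in probability after $T=O(L\log\log d)$ steps.

We compare these results with *single-model methods*. In each step, such a method chooses one point $x$ and receives $\nabla f_a(x)$ for every $a$. Its memory, computation and randomness are unrestricted. This class contains D-SGD on the complete graph with any schedule, as well as centralized momentum and Adam at any batch size.

**Proposition 3.** If a single-model method outputs a unit vector $\hat v$ after $T$ steps, then

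$$\mathbb E|\langle \hat v,v\rangle|\le d^{-1/2}+C_k\sqrt{NT/d^{k-1}} .$$

**Corollary 4.** Let $N=\lceil C(d\log d)^{k/2}\rceil$ for a large enough constant $C$.

1. With all-to-all averaging, constant expected correlation with $v$ requires $\tilde\Omega(d^{k/2-1})$ steps.
2. On a 6-regular graph of polynomial size, D-SGD recovers $v$ in $O(\log d\log\log d)$ steps.
3. On the Ramanujan graphs of Appendix B, of degree $D\le d^{(k-1)/2}$, a constant learning rate recovers $v$ in $O(d^{(k-1)/2}/\sqrt D)$ steps. For $k\geq5$ and $D\asymp d^{(k-1)/2}$, this beats all-to-all averaging by a factor $\tilde\Omega(d^{(k-3)/4})$.

*Proof sketch (Theorem 1).* The sampling noise takes only $N$ values at each point, and the models depend on all of them, so the Gaussian cloud cannot be assumed. We prove it for the few test functions we need. The roughness is independent of the centered data. Hence, uniformly over all models, a smooth function built from $\Psi$ cannot distinguish one sampling step from one Gaussian step. Lindeberg's replacement method extends this to the whole history of the network.

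The mean then follows the smoothed loss, whose roughness is still larger than the signal. However, the smoothed roughness has a small Lipschitz constant. We subtract the trajectory it would generate alone, which is independent of $v$. What remains is the accumulated signal, and it follows (2). Appendices C–F give the full proofs.

## 5 Conclusion

The effective number of neighbors gives the exact learning time and critical learning rate of D-SGD in a non-convex problem. It does not follow that the complete graph is best. That graph removes the disagreement which smooths the training loss, and it can then need exponentially more steps.

The separation concerns parallel steps, not total work, and its exponential form uses a schedule. We have not optimized the number of workers. Even $k$, slowly mixing graphs such as rings and tori, and the removal of the offsets for $k\ge5$ remain open.

## A Notation

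Constants $C,c>0$ depend only on $k$, and in Appendix D also on $\Lambda$ and $\tau$. 'W.h.p.' means with probability tending to one, and $g$ is a standard normal scalar or vector. We write $\operatorname{avg}_i=\frac1n\sum_i$, use a bar for averages over workers, and set $\|x\|_{\rm av}^2=\operatorname{avg}_i\|x_i\|^2$. Derivatives are measured in multilinear operator norm. Let

$$\delta=d^{-(k-1)/2},\qquad \epsilon=L^{-k/4},\qquad \beta=\epsilon\, d^{-(k-2)/4}.$$

Assumption A gives

$$\sqrt{d/N}\le\beta,\qquad \beta^2=\epsilon^2\sqrt d\,\delta,\qquad \epsilon^2L\to0,\qquad \epsilon=d^{-o(1)}.$$

We use three standard facts.

- **(F1)** A standard Gaussian tensor of order at most $k$ has operator norm at most $C\sqrt d$ with probability at least $1-e^{-2d}$.
- **(F2)** For a locally Lipschitz function $\Xi$ of a standard Gaussian vector and $b\geq2$, $\|\Xi-\mathbb E\Xi\|_{L^b}\le C\sqrt b\,\big\|\|\nabla\Xi\|\big\|_{L^b}$ [22].
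- **(F3)** For Euclidean martingale differences, $\|\sum X_\alpha\|_{L^k}\le C(\sum\|X_\alpha\|_{L^k}^2)^{1/2}$ (Burkholder's inequality).

## B Topologies

Vertex-transitive weights give constant diagonals.

**Hypercubes.** With equal weights on a worker and its neighbors, $D=1+\log_2n$ and $\lambda=1-2/D$. Hence $\kappa=O(\log^{3/2}n)$.

**Ramanujan graphs.** For every prime $p\equiv1\pmod 4$, the non-bipartite Cayley graphs of [21] have $D=p+1$ and $\lambda\le2\sqrt p/(p+1)$. Hence $\kappa=O(1)$. If $D\le d^{(k-1)/2}$, their size can be chosen between $d^{k+1}$ and $d^{O(1)}$. To see this, use Linnik's theorem to choose the second prime of the construction congruent to $1$ modulo $4pd^{k+1}$. Then $L=O(\log d)$.

Parts 1 and 2 of Corollary 4 follow from Proposition 3 and from Theorem 2 with $p=5$. Part 3 follows from Theorem 1 with $\Lambda<\Lambda_k$, since (5) and (10) below give $1/\eta\asymp d^{(k-1)/2}/\sqrt D$.

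## C The workers smooth the loss

### C.1 Decomposition of the iterates

Let $Z_a=(G_a-\bar G,\ g_a-\bar g)$. The three objects $v$, $\bar G$ and $(Z_a)_a$ are independent, and $\sum_aZ_a=0$. We have $\zeta_a(x)=J_xZ_a$, where $J_x$ is the transposed Jacobian of

$$x\mapsto\|x\|\Big(k^{-1/2}\hat x^{\otimes k},\ \mathbf 1_{k\ge5}\sqrt{1-1/k}\Big).$$

Differentiating along and orthogonally to $\hat x$ gives $J_xJ_x^\top=I-\frac23\mathbf 1_{k=3}\,\hat x\hat x^\top$. Since $k$ is odd, (1) gives

$$\|h\|\le\sqrt k\,m^{k-1},\qquad \langle h,v\rangle\ge m^{k-1}/\sqrt k,\qquad 0\le\sqrt k\,m^{k-1}-\langle h,v\rangle\le\sqrt k\,m^{k+1}. \tag{4}$$

Fix a constant learning rate $\eta\in(0,1]$ and put $\rho=1-\eta$. The maps $h,\Psi,J$ depend only on $\hat x$, so **we divide all iterates by $\eta$**. They then satisfy

$$x^{t+1}=W(\rho x^t+b^t+\zeta^t),\qquad b_i^t=h(x_i^t)+\Psi(x_i^t),\qquad \zeta_i^t=J_{x_i^t}Z_{a(i,t)}.$$

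With $A=W-\frac1n\mathbf 1\mathbf 1^\top$, unrolling gives

$$x_i^t=\bar x^t+y_i^t+e_i^t,\qquad y^t=\sum_{j=1}^t\rho^{j-1}A^j\zeta^{t-j},\qquad e^t=\sum_{j=1}^t\rho^{j-1}A^jb^{t-j}.$$

For fixed $t$, order the pairs $\alpha=(\text{worker},\text{step})$ by step and then by worker, and write $y_i^t=\sum_\alpha c_{i\alpha}\zeta_\alpha$. Given the data and the earlier draws, $x_\alpha$ is known and $\zeta_\alpha$ is uniform on $\{J_{x_\alpha}Z_a\}_a$. In particular, the $\zeta_\alpha$ are martingale differences. Set

$$\sigma_t^2=\sum_\alpha c_{i\alpha}^2=\sum_{j=1}^t\rho^{2j-2}\,\tfrac1n\operatorname{Tr}A^{2j},\qquad r_t=\sigma_t\sqrt d,\qquad \sigma=\sigma_\infty,\qquad r=r_\infty .$$

We have $\sigma_1^2=1/D-1/n$. Summing geometric series over the eigenvalues gives

$$\tfrac\delta2\le\tfrac1{2D}\le\sigma_1^2\le\sigma^2\le\kappa\sigma_1^2\le\tfrac\kappa D,\qquad \tfrac{\lambda}{1-\lambda}\le2\kappa\sigma_1,\qquad \sigma_t^2\ge(1-n^{-2})\sigma^2\ \text{ for }t\ge L. \tag{5}$$

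Finally, let $m_i^t=\langle\hat x_i^t,v\rangle$, $q_t=\operatorname{avg}_i(m_i^t)^{k-1}$ and $Q_t=\sum_{s<t}q_s$. By the Cauchy–Schwarz and Jensen inequalities,

$$\operatorname{avg}_i|\langle x_i^t,v\rangle|\le q_t^{1/(k-1)}\|x^t\|_{\rm av}. \tag{6}$$

### C.2 The smoothed roughness

Define $\Psi_t(u)=\mathbb E_g\Psi(u+\sigma_tg)$, so that $\Psi_0=\Psi$.

**Lemma 1.** W.h.p. over $\bar G$, we have $\|\nabla^j\Psi(x)\|\le C\beta\|x\|^{-j}$ for all $x\neq0$ and $0\le j\le3$. Moreover, for all $t\ge1$ and $\|u\|\le r_t$,

$$\|\Psi_t(u)\|\le C\beta\Big(\frac{\|u\|}{r_t}+d^{-1/4}\Big)^{k-1},\qquad \|\nabla\Psi_t(u)\|\le\frac{C\beta}{r_t}\Big(\frac{\|u\|}{r_t}+d^{-1/4}\Big)^{k-2}.$$

*Proof.* Let $U(x)=k^{-1/2}\langle\bar G,x^{\otimes k}\rangle$. The iterated Laplacian $\Delta^jU$ is a sum of $O(1)$ forms of degree $k-2j$. The coefficients of each are a $j$-fold partial trace of $\bar G$, which has independent $\mathcal N(0,d^j/N)$ entries. By (F1), $\Delta^jU$ has operator norm at most $C\beta d^{j/2}$. The case $j=0$ gives the first claim.

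By homogeneity, assume $r_t=1$. Insert

$$\|x\|^{-(k-1)}=c_k\int_0^\infty z^{(k-3)/2}e^{-z\|x\|^2}dz .$$

For $x\sim\mathcal N(u,I/d)$ and $\varsigma=(1+2z/d)^{-1}$, completing the square gives

$$\mathbb E\big[U(x)e^{-z\|x\|^2}\big]=\varsigma^{d/2}e^{-z\varsigma\|u\|^2}\sum_{j=0}^{(k-1)/2}\frac{\varsigma^{k-j}}{(2d)^jj!}\Delta^jU(u).$$

So $\Psi_t$ is the gradient of $\sum_jd^{-j}\Delta^jU(u)\,\psi_j(\|u\|^2)$ for scalar functions $\psi_j$. These functions and their first two derivatives are bounded by $C$, because $\int_0^\infty z^l(1+2z/d)^{-d/2}dz$ stays bounded for each fixed $l$.

For $\|u\|\le1$, the $j$th term has gradient at most $C\beta d^{-j/2}\|u\|^{k-1-2j}$. Its Hessian is at most $C\beta d^{-j/2}\|u\|^{k-2-2j}$ if $k-2j\ge3$, and at most $C\beta d^{-(k-1)/4}$ if $k-2j=1$. Summing over $j$ proves the lemma. ∎

On this event, $\|b^t\|_{\rm av}^2\le C(\beta^2+q_t)$. Also $\|e^t\|_{\rm av}\le\sum_{j\geq1}\lambda^j\|b^{t-j}\|_{\rm av}$. Young's convolution inequality and (5) therefore give

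$$\|e^t\|_{\rm av}\le C\kappa\sigma_1,\qquad \sum_{s\le t}\|e^s\|_{\rm av}^2\le C\kappa^2\sigma_1^2\,(t\beta^2+Q_t). \tag{7}$$

### C.3 The cloud of workers

**Lemma 2.** W.h.p., the data are such that, for all $i$ and $t\ge1$,

$$\|\langle y_i^t,v\rangle\|_{L^k}\le C\sigma_t,\qquad \big\|\|y_i^t\|-r_t\big\|_{L^k}\le C\sigma_t,$$

and $\mathbb E\|\bar\zeta^t\|\le Cd^{-k/2}$ for all $t\ge0$. These moments are taken over the sample indices. In addition, w.h.p. $\|y^t\|_{\rm av}\le Cr_t$ for all $t\le d^k$.

*Proof.* By (F1), with probability $1-O(e^{-d})$, every map $x\mapsto J_xZ_a$ is bounded by $C\sqrt d$ and is $C\sqrt d$-Lipschitz on the unit sphere.

Fix unit vectors $x,z$. Consider the $\ell_k$ norms of $(\langle z,J_xZ_a\rangle)_a$ and $(\|J_xZ_a\|-\sqrt d)_a$. Both are 1-Lipschitz functions of the underlying Gaussians, with mean at most $CN^{1/k}$. Gaussian concentration on a $1/d$-net adds at most $C\sqrt{d\log d}\le CN^{1/k}$. Hence, uniformly in $x$ and $z$,

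$$\frac1N\sum_a|\langle z,J_xZ_a\rangle|^k\le C,\qquad \frac1N\sum_a\big|\|J_xZ_a\|-\sqrt d\big|^k\le C. \tag{8}$$

Now (F3) gives the first bound. It also shows that the partial sums $y_{i,<\alpha}=\sum_{\alpha'<\alpha}c_{i\alpha'}\zeta_{\alpha'}$ have $L^k$ norm at most $Cr_t$. Expand

$$\|y_i^t\|^2-r_t^2=\sum_\alpha c_{i\alpha}^2(\|\zeta_\alpha\|^2-d)+2\sum_\alpha c_{i\alpha}\langle\zeta_\alpha,y_{i,<\alpha}\rangle .$$

By (8) and (F3), both sums have $L^k$ norm at most $C\sigma_tr_t$. Dividing by $\|y_i^t\|+r_t\ge r_t$ gives the second bound. Orthogonality gives $\mathbb E\|\bar\zeta^t\|^2\le Cd/n\le Cd^{-k}$, for any schedule.

For the last claim, write $\|y^t\|_{\rm av}^2=\frac1n\sum_{\alpha,\alpha'}(c^\top c)_{\alpha\alpha'}\langle\zeta_\alpha,\zeta_{\alpha'}\rangle$. The diagonal part is at most $Cr_t^2$. By martingale orthogonality, the rest has second moment at most

$$\frac{Cd^2}{n^2}\|c^\top c\|_F^2\le\frac{Cd^2}{n}\|cc^\top\|_2^2\le\frac{Cd^2}n\Big(\frac{\lambda^2}{1-\lambda^2}\Big)^2\le\frac{C\kappa^4r_t^4}{n}.$$

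Apply Chebyshev's inequality and a union bound, using $d^k\kappa^4/n\to0$. ∎

The next lemma is the main step. It places no limit on how often a sample is reused.

**Lemma 3.** Fix $1\le t\le d^k$. Let $(\Pi,p)$ be $(I,d)$ or $(vv^\top,1)$, and put $\ell=\sigma_t\sqrt p$. Let $F$, with values in $\mathbb R$ or $\mathbb R^d$, be determined by $(v,\bar G)$. Suppose that $F=F\circ\Pi$ and $\|\nabla^jF\|\le\ell^{-j}$ for $j=1,2,3$. Then, with probability $1-O(e^{-d})$, for all $\|u\|\le d^{k+1}$,

$$\big\|\operatorname{avg}_iF(u+y_i^t)-\mathbb E_gF(u+\sigma_tg)\big\|\le C\beta\sqrt{L/p}+\mathbf 1_{k=3}\,\mathcal E_t .$$

Here $\mathcal E_t=1/d$ if $p=d$, and $\mathcal E_t=\sigma_t^{-2}\sum_{j=1}^t(\sigma_j^2-\sigma_{j-1}^2)\,q_{t-j}$ if $p=1$.

*Proof.* Condition on $(v,\bar G)$ and write $F_\varsigma(u)=\mathbb E_gF(u+\varsigma g)$.

*One replacement.* We claim that, uniformly over $\|u\|\le2d^{k+1}$, unit $x$, $|c|\le1$ and $0\le\varsigma\le\sigma_t$,

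$$\Big\|\frac1N\sum_aF_\varsigma(u+cJ_xZ_a)-F_{\sqrt{\varsigma^2+c^2}}(u)\Big\|\le\frac{c^2}{\ell^2}\Big(C\beta\sqrt{pL}+\mathbf 1_{k=3}\|\Pi x\|^2\Big). \tag{9}$$

Test against a unit vector $z$. Taylor's formula gives

$$\langle z,F_\varsigma(u+cw)\rangle=\langle z,F_\varsigma(u)+c\nabla F_\varsigma(u)w\rangle+c^2\varphi(w),$$

$$\varphi(w)=\int_0^1(1-s)\,\langle z,\nabla^2F_\varsigma(u+scw)[w,w]\rangle\,ds .$$

The first identity shows that $\|\nabla\varphi(w)\|\le\ell^{-2}\|\Pi w\|$ and $\|\nabla^2\varphi\|\le\ell^{-2}$. The linear term vanishes under both averages in (9), since $\sum_aZ_a=0$. It remains to compare $\Xi=\frac1N\sum_a\varphi(J_xZ_a)$ with $\mathbb E\varphi(g)$.

Centering is an orthogonal projection and $\|J_x\|\le1$. As a function of the uncentered Gaussians, $\Xi$ therefore has gradient norm at most

$$\frac1{N\ell^2}\Big(\sum_a\|\Pi J_xZ_a\|^2\Big)^{1/2}.$$

Take $b=C'dL$ with $C'$ a large constant, so that $b\le N$ for large $d$. The square root then has $L^b$ norm at most $C\sqrt{Np}$. By (F2) and Markov's inequality, except with probability $e^{-b}$,

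$$|\Xi-\mathbb E\Xi|\le C\ell^{-2}\sqrt{bp/N}\le C\ell^{-2}\beta\sqrt{pL}.$$

On the first event in the proof of Lemma 2, $\Xi$ is $d^C$-Lipschitz in $(u,x,z,c,\varsigma)$, and so is $\mathbb E\Xi$. A net of size $e^{Cd\log d}$ makes the bound uniform.

Next, $\mathbb E\Xi=\mathbb E\varphi(w')$ with $w'\sim\mathcal N(0,(1-\frac1N)J_xJ_x^\top)$. Write $g=w'+w''$, where $w''$ is independent of $w'$ and has covariance at most $I/N+\mathbf 1_{k=3}xx^\top$. Since $\varphi=\varphi\circ\Pi$,

$$|\mathbb E\varphi(g)-\mathbb E\Xi|\le\ell^{-2}\big(p/N+\mathbf 1_{k=3}\|\Pi x\|^2\big).$$

This proves (9).

*All replacements.* Fix the data and $u$. For $\alpha=0,\dots,nt$, let

$$V_\alpha=\operatorname{avg}_iF_{\varsigma_{i\alpha}}\Big(u+\sum_{\alpha'\le\alpha}c_{i\alpha'}\zeta_{\alpha'}\Big),\qquad \varsigma_{i\alpha}^2=\sum_{\alpha'>\alpha}c_{i\alpha'}^2 .$$

We must bound $V_{nt}-V_0$. All partial sums have norm at most $Ct\sqrt d\le d^{k+1}$, so (9) bounds the conditional mean of each increment. These means add up to at most

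$$C\beta\sqrt{L/p}+\mathbf 1_{k=3}\,\ell^{-2}\operatorname{avg}_i\sum_\alpha c_{i\alpha}^2\|\Pi\hat x_\alpha\|^2 .$$

The last term equals $\mathbf 1_{k=3}\mathcal E_t$, because $A$ is symmetric and its even powers have constant diagonals.

The centered increments are bounded by $C\sqrt d\,\ell^{-1}\operatorname{avg}_i|c_{i\alpha}|$. For a draw made $j$ steps before $t$, we have $\operatorname{avg}_i|c_{i\alpha}|\le\frac1n\min(2,\sqrt n\lambda^j)$. Hence $\sum_\alpha(\operatorname{avg}_i|c_{i\alpha}|)^2\le CL/n$. Azuma's inequality, on a net of points $u$ and test directions, bounds the martingale part by

$$\frac{CdL}{\ell\sqrt n}\le\frac{CL\,d^{-(k-1)/4}}{\sqrt p}=o(\beta/\sqrt p).$$

Finally, $V_{nt}-V_0$ is $2/\ell$-Lipschitz in $u$, so the bound extends from the net to all $u$. ∎

**Lemma 4.** W.h.p., for all $1\le t\le d^k$,

$$\|\operatorname{avg}_i\Psi(x_i^t)-\Psi_t(\bar x^t)\|\le C\epsilon^2\sqrt L\,\delta+C\beta\|e^t\|_{\rm av}/r_t .$$

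*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $B(x)=\chi(\|x\|/r_t)$ and $\tilde\Psi=(1-B)\Psi$. Then $\|\Psi-\tilde\Psi\|\le C\beta B$.

By Lemma 1, both $B/C$ and $\tilde\Psi/(C\beta)$ satisfy the hypotheses of Lemma 3 with $p=d$. Apply it at $u=\bar x^t$, whose norm is at most $Ct\sqrt d$. For each of the two functions, the error is at most $C\beta\sqrt{L/d}$; for $k=3$, this also dominates $\mathcal E_t$. Adding $e_i^t$ to the arguments costs at most $\|e^t\|_{\rm av}/r_t$.

By Anderson's inequality, $\mathbb E_gB(u+\sigma_tg)\le\mathbb P(\|g\|\le\sqrt d/2)\le e^{-cd}$. The claim follows because $\beta^2\sqrt{L/d}=\epsilon^2\sqrt L\,\delta$. ∎

## D Constant learning rate

### D.1 Scales and the signal-free trajectory

The expression for $\Lambda$ in (3) increases from $0$ to $d^{k-1}/D$ as $\eta$ goes from $0$ to $1$. So $\eta$ is well defined for large $d$. Since $1/n_W(\rho^2)=1/n+(1-\rho^2)\sigma^2$, we have $\Lambda=(2-\eta)\eta^2\sigma^2/\delta^2+o(1)$. With (5), this yields

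$$\eta\le C\sqrt\delta,\qquad \frac{\sqrt k\,\delta}{\sigma\eta}\to\Gamma:=\sqrt{2k/\Lambda},\qquad T\delta\asymp\sigma,\qquad c\sqrt d\le T\le d^k,\qquad \rho^T\ge c. \tag{10}$$

Treating $t<L$ and $t\ge L$ separately in (5), we also get

$$t\delta\le C\sigma_t\quad(1\le t\le T),\qquad \sum_{t=1}^T(\sigma/\sigma_t)^k\le CT. \tag{11}$$

Define $u_0=0$ and $u_{t+1}=\rho u_t+\Psi_t(u_t)$. A comparison with signal-free dynamics is also used in [12]. By induction, Lemma 1 and (11),

$$\|u_t\|\le C\beta+Ct\epsilon d^{1/4}\delta\le C\epsilon d^{1/4}\sigma_t\le d^{-1/4}r_t\qquad(1\le t\le T).$$

Here we used $\beta=\epsilon d^{1/4}\sqrt\delta\le2\epsilon d^{1/4}\sigma_1$. The $u_t$ are independent of $v$. Hence, w.h.p.,

$$\max_{t\le T}|\langle u_t,v\rangle|\le C\sigma d^{-1/4}\sqrt{\log d}=o(\sigma).$$

Integrating the derivative bound of Lemma 1 when $\|w\|\le r_t/2$, and using $\|\Psi\|\le C\beta$ otherwise, gives

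$$\|\Psi_t(u_t+w)-\Psi_t(u_t)\|\le C\epsilon\frac{\delta}{\sigma_t}\|w\|+C\beta\min\Big(1,\frac{\|w\|}{r_t}\Big)^{k-1}. \tag{12}$$

### D.2 Tracking the mean

Let $\bar h^t=\operatorname{avg}_ih(x_i^t)$, $S_t=\sum_{s<t}\rho^{t-1-s}\bar h^s$ and $\mu_t=\langle\bar x^t,v\rangle$. By (4) and (10),

$$cQ_t\le\langle S_t,v\rangle\le\|S_t\|\le CQ_t .$$

**Lemma 5.** There is a deterministic $\omega\to0$ such that, w.h.p., for all $t\le T$:

(a) $\|\bar x^t-u_t-S_t\|\le\omega(\sigma+Q_t)$;

(b) if $Q_t\ge\sigma$, then $\mu_t\ge cQ_t$ and $q_t\ge c\min(1,Q_t/r)^{k-1}$.

*Proof.* We first show that (a) implies (b) at the same time $t$, with constants independent of $\omega$ once $\omega$ is small. The bound on $\mu_t$ is immediate. Also $\|\bar x^t-u_t\|\le C(\sigma+Q_t)$, so Lemma 2 and (7) give $\|x^t\|_{\rm av}\le C(r+Q_t)$. Now apply (6).

We prove (a) by induction. The error $E_t=\bar x^t-u_t-S_t$ satisfies $E_0=0$ and

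$$E_{s+1}=\rho E_s+\bar\zeta^s+\big[\operatorname{avg}_i\Psi(x_i^s)-\Psi_s(\bar x^s)\big]+\big[\Psi_s(\bar x^s)-\Psi_s(u_s)\big].$$

Both brackets vanish at $s=0$. We sum the norms of the three forcing terms over $s\le t<T$.

By Lemma 2 and Markov's inequality, w.h.p. $\sum_{s\le T}\|\bar\zeta^s\|\le d^{-1/4}\sigma$.

By Lemma 4, (7) and Cauchy–Schwarz, the first bracket contributes at most

$$C\epsilon^2\sqrt L\,\sigma+\frac{C\kappa\beta}{\sqrt d}\big(T\beta+\sqrt{TQ_t}\big)\le C\epsilon^2L\,\sigma+C\kappa d^{-1/4}\sqrt{\sigma Q_t}.$$

For the second bracket, (a) and (b) at time $s$, together with $r_s\ge r/\sqrt\kappa$, give

$$\min\big(1,\|\bar x^s-u_s\|/r_s\big)^{k-1}\le C\kappa^k(\delta+q_s).$$

By (12) and (11), this bracket contributes at most $C(\epsilon+\beta\kappa^k)(\sigma+Q_{t+1})$.

The induction closes with $\omega=C(\epsilon+\epsilon^2L+\kappa d^{-1/4}+\beta\kappa^k)\to0$. ∎

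### D.3 The signal

For a constant $K\ge1$, let $t_K$ be the first time at which $Q_t>K\sigma$, capped at $T$.

**Lemma 6.** For each fixed $K$,

$$\sum_{t<t_K}\Big(\big|q_t-\delta P(\mu_t/\sigma)\big|+\big|\langle\bar h^t,v\rangle-\sqrt k\,q_t\big|\Big)=o_P(\sigma).$$

*Proof.* Constants here may depend on $K$. The term $t=0$ is $O_P(\delta)=o_P(\sigma)$. For $1\le t<t_K$, Lemma 5 gives $|\mu_t|\le C\sigma$ and $\|\bar x^t\|=o(r_t)$. For an array $X_{it}$, write

$$[X]_b^b=\frac1T\sum_{1\le t<t_K}\operatorname{avg}_i|X_{it}|^b .$$

Define

$$\xi_{it}=\frac{\langle\bar x^t+y_i^t,v\rangle}{\sigma_t},\qquad \nu_{it}=\min\Big(1,\Big|\frac{\|\bar x^t+y_i^t\|}{r_t}-1\Big|\Big).$$

Lemma 2, (11) and Markov's inequality give $[\xi]_k=O_P(1)$ and $[\nu]_1=o_P(1)$. Considering the cases $\nu\le\frac12$ and $\nu>\frac12$ separately,

$$|\sqrt d\,m_i^t-\xi_{it}|\le2\nu_{it}|\xi_{it}|+4\sqrt d\min\big(1,\|e_i^t\|/r_t\big)+\sqrt d\,\mathbf 1\{\nu_{it}>\tfrac12\}.$$

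Each term on the right is $o_P(1)$ in $[\cdot]_{k-1}$:

- For the first, Hölder's inequality gives $[\nu\xi]_{k-1}\le[\xi]_k[\nu]_{k(k-1)}$, and $\nu\le1$.
- For the second, $k-1\geq2$ and (7) bound the $(k-1)$th power by $C\kappa^2(\beta^2+\delta)/(d\delta)\to0$.
- For the third, $\nu_{it}>\frac12$ forces $|\|y_i^t\|-r_t|>r_t/4$. By Lemma 2, this has probability at most $Cd^{-k/2}=o(\delta)$.

Thus $[\sqrt d\,m-\xi]_{k-1}=o_P(1)$, and so $[m^{k-1}/\delta-\xi^{k-1}]_1=o_P(1)$.

Next, choose a smooth, compactly supported $\phi_R$ with $0\le\phi_R(z)\le z^{k-1}$ and equality on $[-R,R]$. Lemma 3 with $p=1$ gives, w.h.p. for all $1\le t\le T$,

$$\big|\operatorname{avg}_i\phi_R(\xi_{it})-\mathbb E_g\phi_R(\mu_t/\sigma_t+g)\big|\le C_R\big(\beta\sqrt L+\mathbf 1_{k=3}\mathcal E_t\big).$$

Here $\sum_{1\le t<t_K}\mathcal E_t\le\kappa K\sigma=o(T)$. Since $z^{k-1}-\phi_R(z)\le|z|^k/R$, removing the truncation on both sides costs $O_P(1)/R$ on average over time. By (5), replacing $P(\mu_t/\sigma_t)$ with $P(\mu_t/\sigma)$ costs $o(1)$ on average. Let $d\to\infty$ and then $R\to\infty$, and multiply by $T\delta\asymp\sigma$. This bounds the first sum.

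For the second sum, use (4) and

$$m^{k+1}\le C|m-\xi/\sqrt d|^{k-1}+C|\xi/\sqrt d|^k,$$

which holds because $|m|\le1$. The right side is $o_P(\delta)$ in $[\cdot]_1$. ∎

### D.4 Proof of Theorem 1

Let $\theta_t=\mu_t/\sigma$. By Lemmas 5 and 6 and (10), uniformly for $t\le t_K$,

$$\theta_t=\Gamma\eta\sum_{s<t}(1-\eta)^{t-1-s}P(\theta_s)+o_P(1),\qquad \frac{Q_t}\sigma=\frac{\Gamma\eta}{\sqrt k}\sum_{s<t}P(\theta_s)+o_P(1).$$

The first relation discretizes the integral form of (2), and $\theta_s$ is bounded for $s<t_K$. Fix $\tau'<\tau_\star$. Gronwall's inequality gives, uniformly for $t\le\min(t_K,\tau'/\eta)$,

$$\frac{Q_t}{\sigma}=\mathcal I(\eta t)+o_P(1),\qquad \mathcal I(s):=\frac\Gamma{\sqrt k}\int_0^sP(\theta(s'))\,ds'\ge\frac{\theta(s)}{\sqrt k}. \tag{13}$$

**Before the blow-up.** Let $\tau<\tau_\star$ and $K=\mathcal I(\tau)+1$. By (13), w.h.p. $t_K=T$ and $Q_T\le K\sigma$. Then $\|\bar x^T\|$ and $\|e^T\|_{\rm av}$ are $o(r)$. By Lemma 2, all but a vanishing fraction of the workers have $\|y_i^T\|=(1+o(1))r$ and $\langle y_i^T,v\rangle=o(r)$. Hence $\operatorname{avg}_i|m_i^T|\to0$.

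**After the blow-up.** Let $\tau>\tau_\star$. Since $\mathcal I$ diverges at $\tau_\star$, for every $K$ we have w.h.p. $t_K\le\tau_\star/\eta$ and $Q_{t_K}>K\sigma$.

By Lemma 5(b), whose constants do not depend on $K$, $Q_t$ passes from $2^jK\sigma\le r$ to twice that value within $1+C(2^jK)^{-(k-2)}/\eta$ steps. It therefore reaches $r$ within $O(\log d)+C/(K\eta)$ further steps. Choose $K$ so that this is at most $(\tau-\tau_\star)/(2\eta)$. From then on $q_t\ge c$, and so $\mu_T\ge c/\eta$.

**Alignment.** Let $M=d^{-1/8}/\eta$. By (10), $M\to\infty$ and $r=o(M)$. At the first time $t_1$ with $Q_{t_1}\ge M$, we have $\|\bar x^{t_1}\|\le CM$. For $t_1\le t\le T$, we have $\mu_t\ge cM$ and $\|x^t-\bar x^t\|_{\rm av}\le Cr$. So the workers' directions are, on average, within $o(1)$ of the direction of $\bar x^t$, and $\bar h^t=h(\bar x^t)+o(1)$.

By (1), the component orthogonal to $v$ obeys

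$$\bar x^{t+1}_\perp=\Big(\rho-\frac{(k-1)\mu_t^k}{\sqrt k\,\|\bar x^t\|^{k+1}}\Big)\bar x^t_\perp+\bar\zeta^t_\perp+o(1).$$

The factor in parentheses lies in $[0,1]$. Hence $\|\bar x_\perp^T\|\le CM+o(T)=o(1/\eta)$. With $\mu_T\ge c/\eta$, this gives $\operatorname{avg}_im_i^T\to1$. ∎

## E Scheduled learning rate: proof of Theorem 2

A *round with rate $\eta$* is one step with learning rate $\eta$, followed by $\lceil3L\rceil$ steps with learning rate zero. Let $R=\lceil C\log\log d\rceil$. The schedule consists of:

1. one step with rate $1$;
2. $R$ rounds with rate $1$;
3. $R$ rounds with a small constant rate $\eta'$.

We do not rescale the iterates here. They all have norm at most $C\sqrt d$. After each round, every worker is therefore within $C\lambda^{3L}\sqrt{nd}\le n^{-2}$ of the mean. By Lemma 2, w.h.p. $\|\bar\zeta^t\|=o(\delta)$ in all steps with nonzero rate.

**The smoothed step.** Appendix C applies at $t=1$ with $\eta=1$, and $e^1=0$. We have $\bar x^1=\Psi(0)+O_P(\delta)$ and $\|\Psi(0)\|\le C\beta\le d^{-1/4}r_1$. By Lemmas 4 and 1, the mean after the first round is

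$$z_0=u_0'+\bar h^1+o_P(\delta),\qquad u_0':=\Psi_1(\Psi(0)),\qquad \|u_0'\|\le C\epsilon d^{1/4}\delta .$$

Apply Lemma 3 with $p=1$ to a constant multiple of $1-\chi(|\langle x,v\rangle|/\sigma_1)$. Here $\mathcal E_1=q_0=o_P(1)$, so we obtain $\operatorname{avg}_i|\langle x_i^1,v\rangle|\ge c\sigma_1$. Since $\|x^1\|_{\rm av}\le Cr_1$, inequality (6) gives $q_1\ge c\delta$.

**Rounds with rate one.** Let $z_j$ be the mean after $j$ further rounds. Define

$$u_{j+1}'=\Psi(u_j'),\qquad w_j=z_j-u_j',\qquad \pi_j=\frac{\|w_j\|}{\|u_j'\|+\|w_j\|}.$$

The $u_j'$ are independent of $v$, so w.h.p. $|\langle u_j',v\rangle|\le d^{-1/3}\|u_j'\|$ for all $j\le R$. We show by induction that

$$\langle w_j,v\rangle\ge\frac{\|w_j\|}{2k},\qquad \|w_j\|\ge c\delta,\qquad \pi_j\ge\pi_\star:=\frac{c\,d^{-1/4}}{\epsilon}. \tag{14}$$

For $j=0$, this follows from (4) and $q_1\geq c\delta$.

Assume (14). Then $\langle z_j,v\rangle\ge\|w_j\|/(3k)$. It follows that $\|z_j\|\ge c\delta$, $\langle\hat z_j,v\rangle\ge\pi_j/(3k)$ and $\|h(z_j)\|\ge c\pi_j^{k-1}$. The workers' directions are within $o(\delta)$ of $\hat z_j$, so

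$$w_{j+1}=h(z_j)+\Psi(z_j)-\Psi(u_j')+o(\delta).$$

The directions of $z_j$ and $u_j'$ differ by at most $4\pi_j$. Hence $\|\Psi(z_j)-\Psi(u_j')\|\le C\beta\pi_j$. Since $\beta/\pi_\star^{k-2}\le C\epsilon^{k-1}\to0$ and $\delta=o(\pi_\star^{k-1})$, we conclude that

$$w_{j+1}=h(z_j)+o(\|h(z_j)\|),\qquad \pi_{j+1}\ge c\min\big(1,\pi_j^{k-1}/\beta\big).$$

With (4), this proves (14) for $j+1$.

The quantity $\pi_j^{k-2}/\beta$ is at most $1/\beta$, and its initial value tends to infinity. While $\pi_j^{k-1}\le\beta$, each round raises it at least to the power $3/2$. After $O(\log\log d)$ rounds, $\pi_j$ is therefore at least a positive constant, and it stays so.

At the end of this phase, the mean $z$ satisfies $\|z\|\le C$ and

$$\langle\hat z,v\rangle\ge m_\star,\qquad \langle z,v\rangle\ge\mu_\star, \tag{15}$$

for positive constants $m_\star\le\frac12$ and $\mu_\star\le m_\star^{k-1}/(2\sqrt k)$.

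**Rounds with a small rate.** Take $\eta'=\mu_\star/(2\sqrt k)$. One round maps $z$ to $z^+=(1-\eta')z+\eta'(h(z)+o(1))$. Under (15), equations (1) and (4) give

$$\langle z^+,v\rangle\ge(1-\eta')\langle z,v\rangle+\eta'\mu_\star,\qquad \|z^+_\perp\|\le(1-\eta')\|z_\perp\|+o(1).$$

These inequalities preserve (15). After $R\to\infty$ rounds, $\|z_\perp\|=o(1)$ and $\langle z,v\rangle\ge\mu_\star$. Every worker is within $n^{-2}$ of $z$, which proves the theorem. ∎

## F All-to-all averaging: proof of Proposition 3

Reveal the offsets to the method, and fix its internal randomness. The gradient $\nabla f_a(x)$ is determined by the inner products of $Y_a$ with the $kd$ product tensors

$$\hat x^{\otimes(l-1)}\otimes\mathbf e_j\otimes\hat x^{\otimes(k-l)},\qquad l\le k,\quad j\le d .$$

Reveal all of these. In total, the method queries $M=kdT$ adaptively chosen product tensors. Let $B_1,B_2,\dots$ be their Gram–Schmidt orthonormalization.

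Let $\mathbb P_v$ be the law of the observations given $v$, and let $\mathbb P_0$ be their law when $Y_a=G_a$. Given the past, the new observations $\langle Y_a,B_j\rangle$ are independent normals with unit variance. Their mean is $\langle v^{\otimes k},B_j\rangle$ under $\mathbb P_v$ and zero under $\mathbb P_0$. Hence

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)=\frac N2\,\mathbb E_0\sum_j\langle v^{\otimes k},B_j\rangle^2 .$$

Under $\mathbb P_0$, the $B_j$ do not depend on $v$. Wick's formula and Cauchy–Schwarz give

$$\mathbb E_v\langle v^{\otimes k},B\rangle^2\le d^{-k}\,\mathbb E_g\langle g^{\otimes k},B\rangle^2\le Cd^{-k}\sum_{\mathcal T}\|\mathcal TB\|_F^2,$$

where $\mathcal T$ ranges over the $O(1)$ iterated partial traces, including the identity.

We claim that $\Sigma:=\sum_j\|\mathcal TB_j\|_F^2\le M$ for each $\mathcal T$. Group the indices so that $(\mathcal TB)_{\mathbf a}=\sum_{\mathbf b}B_{\mathbf a\mathbf b\mathbf b}$, and form the square matrix

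$$X_{(\mathbf a,\mathbf b),(\mathbf a',\mathbf b')}=\sum_j(B_j)_{\mathbf a\mathbf b\mathbf b'}\,(\mathcal TB_j)_{\mathbf a'} .$$

Then $\operatorname{Tr}X=\Sigma$, and orthonormality gives $\|X\|_F^2=\Sigma$. Expanding the $B_j$ in the $M$ product tensors writes $X$ as a sum of $M$ matrices of rank at most one. Therefore $\Sigma\le\sqrt M\,\|X\|_F=\sqrt{M\Sigma}$, which proves the claim.

It follows that $\mathbb E_v\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le CNT/d^{k-1}$. Under $\mathbb P_0$, the output is independent of $v$, so $\mathbb E|\langle\hat v,v\rangle|\le d^{-1/2}$. Pinsker's and Jensen's inequalities complete the proof. ∎
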